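\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qealg}{\mathcal{A}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sgnl}{\operatorname{sgnl}}
\newcommand{\sgnr}{\operatorname{sgnr}}
\newcommand{\vs}[1]{[x\mathbin{/\kern-3pt/}#1]}
\newcommand{\Zym}{\Z[y_1,\dots,y_m]}
\newcommand{\rel}{\mathrel{\varrho}}
\newcommand{\reli}{\mathrel{\varrho_i}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}

\begin{document}
\title{A Short Correctness Proof for\\ Virtual Substitution with Thom Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Ko{\v s}ta and Sturm constructed elimination sets for $\land$-$\lor$-combinations
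  of real polynomial constraints of any bounded degree. Their test points are
  described by Thom codes and substituted by means of an external quantifier
  elimination algorithm. Keeping their definitions, we give one short proof of
  correctness for both their full sets and their reduced sets of lower bounds.
  For fixed parameters, test points name cells of the real line. On entering
  the first cell that satisfies the formula, unless it is the leftmost cell of
  all, some constraint turns from false to true. This is precisely the rule by
  which the reduced sets select test points. The proof uses only elementary
  calculus and includes the required case of Thom's lemma.
\end{abstract}

\section{Introduction}\label{SE:intro}
Tarski showed that quantifiers can be eliminated effectively over the real
numbers~\cite{Tarski}. Two methods dominate in practice. Cylindrical algebraic
decomposition~\cite{Collins} partitions the space of all variables into
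sign-invariant cells. Virtual substitution replaces an existential quantifier by
a disjunction over finitely many parametric test points, which form an
\emph{elimination set}.

The second method was developed one degree at a time: for linear
formulas~\cite{W88,LW93}, for quadratic ones~\cite{W97}, and for cubic
ones~\cite{W94}; see~\cite{Sturm18} for a survey. Taking up a proposal
from~\cite{W97}, Ko{\v s}ta and Sturm~\cite{KS} reached all bounded degrees by
describing roots through Thom codes. Their main results are that all
parametric roots, shifted by an infinitesimal for strict constraints, form an
elimination set together with $-\infty$~\cite[Theorem~6]{KS}, and that the
roots which can be lower bounds already suffice~\cite[Theorem~7]{KS}. The proof
takes five lemmas, quotes Thom's lemma, and ends with a case analysis over six
sets of constraints, one for each relation.

We prove the same two theorems, for the same $\land$-$\lor$-combinations and
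the same substitution formulas, by a much shorter argument. The idea of looking
at the leftmost solutions is classical, and so are the facts about polynomials
that we use. The simplification comes from the following:
\begin{enumerate}
\item We let test points name cells of the real line. One lemma then gives the
  meaning of virtual substitution in both directions.
\item We observe that the six rules defining the reduced elimination set are a
  single rule: keep a test point if its constraint turns true there.
\item We compare the first satisfying cell with its predecessor. The single
  rule then yields the required test point at once, whatever the relation.
  Neither an infimum nor an infinitesimal number is needed.
\end{enumerate}

Section~\ref{SE:roots} treats Thom codes and parametric roots.
Section~\ref{SE:terms} recalls virtual substitution and interprets it on cells.
Section~\ref{SE:sets} states and proves the theorem. In
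Section~\ref{SE:relation} we compare with earlier proofs and credit the ideas
taken from them. Section~\ref{SE:practice} notes two consequences for
implementations.

\section{Parametric Roots}\label{SE:roots}
Fix $n\geqslant1$. All polynomials have degree at most $n$ in $x$, and all
derivatives are taken with respect to $x$. The \emph{Thom code} of a real root
$\xi$ of a nonzero $f\in\R[x]$ is
\[
  \overline{s}=(s_1,\dots,s_n)=\bigl(\sgn f'(\xi),\dots,\sgn f^{(n)}(\xi)\bigr).
\]
By Taylor's formula, $\overline{s}\neq(0,\dots,0)$. For any nonzero sign
sequence $\overline{s}$, with first nonzero entry $s_k$, we put
\[
  \sgnl(\overline{s})=(-1)^ks_k,\qquad \sgnr(\overline{s})=s_k.
\]

\begin{lemma}\label{LE:code}
  Let $\xi$ be a real root of a nonzero $f\in\R[x]$, with Thom code
  $\overline{s}$.
  \begin{enumerate}[label=(\roman*)]
  \item The sign of $f$ is $\sgnl(\overline{s})$ immediately to the left of
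    $\xi$, and $\sgnr(\overline{s})$ immediately to the right.
  \item No other real root of $f$ has Thom code $\overline{s}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) Taylor's formula gives $f=(x-\xi)^kg$ with $g(\xi)=f^{(k)}(\xi)/k!$, so
  $g$ has sign $s_k$ near $\xi$.

  (ii) Let $J$ be the closed interval between $\xi$ and another root. Take the
  largest $j\geqslant0$ such that $f^{(j)}$ is a nonzero polynomial with a root
  in $J$. As $f^{(j)}$ is not constant, $f^{(j+1)}$ is nonzero and hence has no
  root in $J$. So $f^{(j)}$ is strictly monotone on $J$. Having a root there, it
  takes different signs at the two endpoints. Thus $j\neq0$, and the two codes
  differ in entry $j$.
\end{proof}

Now let $p\in\Zym[x]$, and write $p_\alpha\in\R[x]$ for its specialization at
$\alpha\in\R^m$. Let $\sigma(-1)$, $\sigma(0)$, $\sigma(1)$ stand for the
relations $<$, $=$, $>$. With a pair $r=(p,\overline{s})$, where
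$\overline{s}\in\{-1,0,1\}^n$ is nonzero, we associate the formula
\[
  \theta_r:\quad p=0\land\bigwedge_{i=1}^n p^{(i)}\mathrel{\sigma(s_i)}0.
\]
We call $r$ a \emph{parametric root} of $p$ if $\theta_r$ is satisfiable, and we
set $\sgnl(r)=\sgnl(\overline{s})$ and $\sgnr(r)=\sgnr(\overline{s})$.

At a given $\alpha$, the formula $\theta_r$ says that $p_\alpha\neq0$ and that
$x$ is a root of $p_\alpha$ with code $\overline{s}$. By Lemma~\ref{LE:code}(ii)
it has at most one solution, which we call the \emph{value} of $r$. Conversely,
each real root of a nonzero $p_\alpha$ is the value of exactly one parametric
root of $p$, namely the one given by its code.

These notions agree with those of~\cite{KS}. There $\sgnl(r)$ and $\sgnr(r)$ are
defined as the signs of $p_\alpha$ on either side of the value, which by
Lemma~\ref{LE:code}(i) are our signs. If $\deg p<n$, then our codes merely carry
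trailing zeros, which add conjuncts $0=0$ to $\theta_r$.

\section{Elimination Terms and Cells}\label{SE:terms}
An \emph{elimination term} is one of the symbols $-\infty$, $r$,
$r+\varepsilon$, where $r$ is a parametric root. We recall from~\cite{KS} how
such a term is substituted into an atomic formula $q\rel0$, where
$q=b_nx^n+\dots+b_0\in\Zym[x]$ and
$\varrho\in\{=,\neq,<,\leqslant,\geqslant,>\}$. The definition refers to an
external algorithm $\qealg$ that returns a quantifier-free equivalent
$\qealg(\psi)$ of its input $\psi$. For a parametric root $r$, set
\[
  (q\rel0)\vs{r}:\quad \qealg\bigl(\exists x(\theta_r\land q\rel0)\bigr).
\]
For $e=-\infty$ and for $e=r+\varepsilon$, set
\begin{align*}
  (q=0)\vs{e}&:\quad b_n=0\land\dots\land b_0=0,\\
  (q\neq0)\vs{e}&:\quad b_n\neq0\lor\dots\lor b_0\neq0,\\
  (q\leqslant0)\vs{e}&:\quad (q<0)\vs{e}\lor(q=0)\vs{e},\\
  (q\geqslant0)\vs{e}&:\quad (q>0)\vs{e}\lor(q=0)\vs{e}.
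\end{align*}
Finally, for $\varrho\in\{<,>\}$, set
\begin{align}
  (q\rel0)\vs{-\infty}&:\quad
  \bigvee_{k=0}^n\bigl(b_n=0\land\dots\land b_{k+1}=0\land(-1)^kb_k\rel0\bigr),
  \label{EQ:inf}\\
  (q\rel0)\vs{r+\varepsilon}&:\quad
  (q\rel0)\vs{r}\lor\bigvee_t\qealg\bigl(\exists x(\theta_r\land\theta_t)\bigr),
  \label{EQ:eps}
\end{align}
where $t$ ranges over the parametric roots of $q$ with $\sgnr(t)\rel0$. For an
$\land$-$\lor$-combination $\varphi$ of atomic formulas, $\varphi\vs{e}$ is
obtained by substituting into each of them.

To interpret these formulas, fix $\alpha\in\R^m$ and a finite set
$F\subseteq\Zym[x]$. Let $\xi_1<\dots<\xi_l$ be the real roots of the nonzero
$p_\alpha$ with $p\in F$. They divide the line into the \emph{cells}
\[
  C_0=\left]-\infty,\xi_1\right[,\quad C_1=\{\xi_1\},\quad
  C_2=\left]\xi_1,\xi_2\right[,\quad\dots,\quad
  C_{2l}=\left]\xi_l,\infty\right[,
\]
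where $C_0=\R$ if $l=0$. For $p\in F$, the sign of $p_\alpha$ is constant on each
cell, and on an open cell it is zero only if $p_\alpha=0$. We say that $-\infty$
\emph{names} $C_0$. If a parametric root $r$ of some $p\in F$ has the value
$\xi_j$, then $r$ names $C_{2j-1}$ and $r+\varepsilon$ names $C_{2j}$. If $r$
has no value, then neither term names a cell.

\begin{lemma}\label{LE:cells}
  Let $\varphi$ be an $\land$-$\lor$-combination of atomic formulas, and let $e$
  be an elimination term. Assume that $F$ contains the polynomials of $\varphi$
  and of $e$. Then at $\alpha$ we have:
  \begin{enumerate}[label=(\roman*)]
  \item If $e$ names $C$, then $\varphi\vs{e}$ holds if and only if $\varphi$
    holds on $C$.
  \item If $e$ names no cell and $\varphi\vs{e}$ holds, then $\varphi$ holds on
    $C_0$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Both statements are preserved by $\land$ and $\lor$, so let $\varphi$ be
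  $q\rel0$.

  (i) For $e=r$ the claim holds because $C$ consists of the unique solution of
  $\theta_r$. Otherwise $C$ is open, so $q_\alpha$ vanishes on $C$ exactly if
  all its coefficients vanish. This settles $=$ and $\neq$, and it leaves only
  \eqref{EQ:inf} and~\eqref{EQ:eps} to be checked. Both are false, as required,
  if $q_\alpha=0$. Let $q_\alpha\neq0$.

  In~\eqref{EQ:inf} only the disjunct with $k=\deg q_\alpha$ can hold, and
  $(-1)^kb_k$ has the sign of $q_\alpha$ on $C_0$. For~\eqref{EQ:eps}, let $\xi$
  be the value of $r$. The disjunct for $t$ says that $t$ has the value $\xi$,
  too. If $q_\alpha(\xi)\neq0$, then \eqref{EQ:eps} thus says
  $q_\alpha(\xi)\rel0$, and $q_\alpha$ has the same sign on $C$ as at $\xi$. If
  $q_\alpha(\xi)=0$, then \eqref{EQ:eps} says $\sgnr(t)\rel0$ for the one
  parametric root $t$ of $q$ with value $\xi$, and $q_\alpha$ has sign
  $\sgnr(t)$ on $C$ by Lemma~\ref{LE:code}(i).

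  (ii) Here $e$ is $r$ or $r+\varepsilon$, and $\theta_r$ has no solution. So all
  the formulas obtained from $\qealg$ are false. Hence $(q\rel0)\vs{e}$ can hold
  only if $q_\alpha=0$ and $\varrho\in\{=,\leqslant,\geqslant\}$, or if
  $q_\alpha\neq0$ and $\varrho$ is $\neq$. In both cases $q\rel0$ holds on
  $C_0$.
\end{proof}

\section{Elimination Sets}\label{SE:sets}
Ko{\v s}ta and Sturm attach two sets of terms to an atomic formula $p_i\reli0$.
The full set $E_i$ contains, for every parametric root $r$ of $p_i$, the term
$r$ if $\varrho_i\in\{=,\leqslant,\geqslant\}$, and the term $r+\varepsilon$
otherwise. The reduced set $E_i'\subseteq E_i$ is given by
Table~\ref{TAB:terms}.

\begin{table}[ht]
  \centering
  \begin{tabular}{cl@{\qquad\qquad}cl}
    \hline
    $\varrho_i$ & $r\in E_i'$ & $\varrho_i$ & $r+\varepsilon\in E_i'$\\\hline
    $=$ & always & $\neq$ & always\\
    $\leqslant$ & if $\sgnl(r)=1$ & $<$ & if $\sgnr(r)=-1$\\
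    $\geqslant$ & if $\sgnl(r)=-1$ & $>$ & if $\sgnr(r)=1$\\\hline
  \end{tabular}
  \caption{The terms in $E_i'$ for a parametric root $r$ of $p_i$}
  \label{TAB:terms}
\end{table}

The table can be read as one rule. Define the \emph{sign step} of $r$ to be the
pair $(\sgnl(r),0)$, and that of $r+\varepsilon$ to be $(0,\sgnr(r))$. Left and
right signs are never zero. So the table says, for a parametric root $r$ of
$p_i$ and a term $e\in\{r,r+\varepsilon\}$ with sign step $(u,v)$:
\begin{equation}\label{EQ:rule}
  e\in E_i'\quad\text{if and only if}\quad
  \text{$u\reli0$ is false and $v\reli0$ is true.}
\end{equation}

\begin{theorem}[Correctness of the Full and the Reduced Elimination Set]
  \label{THM:main}
  Let $\varphi$ be an $\land$-$\lor$-combination of atomic formulas
  $p_i\reli0$, $i\in I$, where $p_i\in\Zym[x]$ has degree at most $n$ in $x$ and
  $\varrho_i\in\{=,\neq,<,\leqslant,\geqslant,>\}$. Let $E$ be a finite set of
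  elimination terms that contains $-\infty$ and includes all the $E_i'$. Then
  \[
    \R\models\exists x\varphi\longleftrightarrow\bigvee_{e\in E}\varphi\vs{e}.
  \]
  In particular, this holds for $E=\{-\infty\}\cup\bigcup_iE_i$ and for
  $E=\{-\infty\}\cup\bigcup_iE_i'$.
\end{theorem}
\begin{proof}
  Fix $\alpha\in\R^m$, and form the cells for the set $F$ of polynomials
  occurring in $\varphi$ or $E$. If some $\varphi\vs{e}$ holds, then $\varphi$
  holds on a cell by Lemma~\ref{LE:cells}, so $\exists x\varphi$ holds.

  Conversely, assume $\exists x\varphi$, and let $C_j$ be the first cell on which
  $\varphi$ holds. By Lemma~\ref{LE:cells}(i) it suffices to find a term in $E$
  that names $C_j$. If $j=0$, take $-\infty$.

  If $j>0$, then $\varphi$ is false on $C_{j-1}$ and true on $C_j$. As $\land$
  and $\lor$ are monotone, the same is true of some atomic formula $p_i\reli0$.
  So the signs $u$ and $v$ of $f=(p_i)_\alpha$ on $C_{j-1}$ and $C_j$ differ, and
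  $f\neq0$. One of the two cells is a point $\xi$, which is an endpoint of the
  other, so $f(\xi)=0$ by continuity. Let $r$ be the parametric root of $p_i$
  with value $\xi$, and let $e\in\{r,r+\varepsilon\}$ be the term that names
  $C_j$. By Lemma~\ref{LE:code}(i), the sign step of $e$ is $(u,v)$. Hence
  $e\in E_i'$ by~\eqref{EQ:rule}.
\end{proof}

\section{Relation to Other Work}\label{SE:relation}
The closest work is~\cite{KS}, to which the framework and both elimination sets
are due. The last sentence of Theorem~\ref{THM:main} is its Theorems~6 and~7.
Our Lemma~\ref{LE:code} does the work of its Lemmas~1 and~2. The first of these
quotes Thom's lemma, and the second is proved by an induction over derivatives
at an infinitesimal distance from the root. Our Lemma~\ref{LE:cells} replaces
its Lemmas~3--5. The largest saving is in the final step. In~\cite{KS} one asks
whether the infimum of the solution set is attained, forms three index sets for
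each answer, and argues twice by contradiction that a suitable constraint
exists. With~\eqref{EQ:rule}, any constraint that turns true will do.

Lemma~\ref{LE:cells}(ii) also repairs a small oversight. The last paragraph of
the proof of~\cite[Lemma~4]{KS} takes an arbitrary real number as a witness when
all substituted constraints with $<$ and $>$ are false. But if $r$ has no value,
then $(x\neq0)\vs{r+\varepsilon}$ is still true, and $0$ is not a witness. Any
point of $C_0$ is one, so the statement of that lemma is unaffected.

Testing only $-\infty$ and lower bounds of a formula without negation goes back
to Cooper for the integers~\cite{Cooper}. Over the reals it is the basis
of~\cite{LW93,W97}. Nipkow's verified proofs for the linear case~\cite{Nipkow}
also rest on the monotonicity of such formulas. The picture of test points as
representatives of the intervals between roots is common; see, e.g.,
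\cite{ADEKT,SCMP}. Scharager et al.~\cite{SCMP} verified the quadratic case for
conjunctions, without the reduction by left and right signs, and they report a
long proof with much casework. Ko{\v s}ta's thesis~\cite{Kosta} develops a
stand-alone modular framework beyond~\cite{KS}. As we recall it, its argument
sorts the boundary points of solution sets into several types and follows these
through the formula. We have not compared it with ours line by line, and we make
no claim about its further results.

Lemma~\ref{LE:code} is classical, and we prove it only to keep the paper
self-contained. Part~(ii) is the consequence of Thom's lemma on which the
encoding of Coste and Roy~\cite{CR} is based, and our argument is a variant of
the usual one; see~\cite[Section~2.1]{BPR}. That codes determine multiplicities
and signs between roots is used, e.g., by Perrucci and Roy~\cite{PR}.

\section{Remarks on Practical Computations}\label{SE:practice}
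In~\cite{KS}, left and right signs are computed by finding parameters at which
the parametric root has a value and then isolating that value. By
Lemma~\ref{LE:code}(i) both steps can be skipped, since the signs can be read
off the code. For example, for $n=2$ the constraint $ax^2+bx+c\leqslant0$
contributes exactly the codes $(-1,-1)$, $(-1,0)$, $(-1,1)$, and $(0,1)$. In
general, replacing $\overline{s}$ by $-\overline{s}$ reverses both signs. So a
constraint with $<$, $\leqslant$, $\geqslant$, or $>$ contributes at most
$(3^n-1)/2$ terms to the reduced set.

Moreover, our proofs never use that the formulas $\theta_r$ are satisfiable. If
one admits every nonzero sign sequence, then the additional terms name no cell
and the additional disjuncts in~\eqref{EQ:eps} are false. The satisfiability
tests in the algorithms of~\cite{KS} therefore serve only to shorten the output.

\begin{thebibliography}{99}
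\bibitem{ADEKT}
E.~\'Abrah\'am, J.~Davenport, M.~England, G.~Kremer, and Z.~Tonks.
New opportunities for the formal proof of computational real geometry?
arXiv:2004.04034, 2020.

\bibitem{BPR}
S.~Basu, R.~Pollack, and M.-F.~Roy.
\emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem{Collins}
G.~E. Collins.
Quantifier elimination for real closed fields by cylindrical algebraic
decomposition. In \emph{Automata Theory and Formal Languages}, LNCS 33, pages
134--183. Springer, 1975.

\bibitem{Cooper}
D.~C. Cooper.
Theorem proving in arithmetic without multiplication.
\emph{Machine Intelligence}, 7:91--99, 1972.

\bibitem{CR}
M.~Coste and M.-F.~Roy.
Thom's lemma, the coding of real algebraic numbers and the computation of the
topology of semi-algebraic sets. \emph{J. Symbolic Comput.}, 5:121--129, 1988.

\bibitem{Kosta}
M.~Ko{\v s}ta.
\emph{New Concepts for Real Quantifier Elimination by Virtual Substitution}.
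Dissertation, Universit\"at des Saarlandes, 2016.

\bibitem{KS}
M.~Ko{\v s}ta and T.~Sturm.
A generalized framework for virtual substitution. arXiv:1501.05826, 2015.

\bibitem{LW93}
R.~Loos and V.~Weispfenning.
Applying linear quantifier elimination. \emph{Comput. J.}, 36(5):450--462, 1993.

\bibitem{Nipkow}
T.~Nipkow.
Linear quantifier elimination. \emph{J. Automated Reasoning}, 45:189--212, 2010.

\bibitem{PR}
D.~Perrucci and M.-F.~Roy.
Elementary recursive quantifier elimination based on Thom encoding and sign
determination. arXiv:1609.02879, 2016.

\bibitem{SCMP}
M.~Scharager, K.~Cordwell, S.~Mitsch, and A.~Platzer.
Verified quadratic virtual substitution for real arithmetic.
arXiv:2105.14183, 2021.

\bibitem{Sturm18}
T.~Sturm.
Thirty years of virtual substitution. In \emph{Proc. ISSAC 2018}. ACM, 2018.

\bibitem{Tarski}
A.~Tarski.
\emph{A Decision Method for Elementary Algebra and Geometry}. RAND Corporation,
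1948.

\bibitem{W88}
V.~Weispfenning.
The complexity of linear problems in fields. \emph{J. Symbolic Comput.},
5:3--27, 1988.

\bibitem{W94}
V.~Weispfenning.
Quantifier elimination for real algebra---the cubic case. In \emph{Proc. ISSAC
1994}, pages 258--263. ACM, 1994.

\bibitem{W97}
V.~Weispfenning.
Quantifier elimination for real algebra---the quadratic case and beyond.
\emph{Appl. Algebra Engrg. Comm. Comput.}, 8(2):85--101, 1997.
\end{thebibliography}

\end{document}
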